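\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\zs}{\mathrm{zs}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\Fl}{Fl}
\DeclareMathOperator{\iso}{iso}
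\DeclareMathOperator{\odd}{odd}

\begin{document}
\title[Ranks and degrees in semidefinite network games]{Equilibria of semidefinite network games: ranks, algebraic degrees and Galois groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a semidefinite network game, the nodes of a graph choose density matrices and play a bilinear game along each edge. We ask how the graph determines the ranks and the algebraic complexity of the Nash equilibria. For generic zero-sum games on any graph, we show that the algebraic degree of the equilibrium is a sum of products of polar degrees of determinantal varieties, with one term for each degree sequence of a multigraph supported on the network. We deduce that the ranks occurring on an open set of games are exactly those which satisfy a network version of Pataki's inequalities. These inequalities contain a parity term, as in Tutte's matching theorem. Beyond the zero-sum case, the same results hold with half-integral multigraphs and without the parity term. Finally, under a slackness condition which holds for pure equilibria on every connected network, the Galois group is the full symmetric group, and no player's strategy is expressible by radicals.
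\end{abstract}

\maketitle

\section{Introduction}

In an equilibrium of a generic bimatrix game, both players mix the same number of pure strategies, and the probabilities are rational functions of the payoffs. In a \emph{semidefinite game} \cite{ITT}, probability vectors are replaced by density matrices. The size of the support then becomes a rank, and the equilibria become algebraic functions of the payoffs.

Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ITTV} introduced \emph{semidefinite network games}, in which such games are played along the edges of a graph $G$. Extending a theorem of Cai et al.\ \cite{CCDP} on polymatrix games, they showed that one semidefinite program computes the equilibria if the payoffs of all players sum to zero. We ask how $G$ is reflected in the solution. \emph{Which ranks can the players' strategies have, and what is the algebraic degree of the equilibrium?}

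For a generic semidefinite program, both questions are settled. The rank of the optimum is constrained by Pataki's inequalities \cite{AHO,Pat}. Nie, Ranestad and Sturmfels \cite{NRS} showed that all ranks in this range occur, and they identified the algebraic degree with a polar degree of a determinantal variety. They also observed full symmetric Galois groups in examples. Manivel et al.\ \cite{MMMSV} give explicit formulas for these polar degrees, for symmetric and for general matrices. These results do not apply to the program of \cite{ITTV}, which is far from generic: it is sparse, and its optimal value is always zero.

For finite games, McKelvey and McLennan \cite{MM} counted the complex solutions of the equilibrium equations; see also \cite{APS}. Datta \cite{Dat} and Hu, Wang and Wang \cite{HWW} treat graphical games, where the count is positive under a condition of Hall type. Nie, Ranestad and Tang \cite{NRT} treat constraints given by generic polynomials. These formulas assume that the players' payoffs are generic independently of each other, and they do not cover rank constraints. The closest result for zero-sum networks is due to Bailey \cite{Bai}, who considers unconstrained strategies on the complete graph. There, a generic zero-sum game has a unique equilibrium exactly if the total dimension is even and no player owns more than half of it.

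Let player $i$ choose an $n_i\times n_i$ density matrix, and let $r=(r_1,\dots,r_N)$ be a profile of ranks. Our results are as follows.
\begin{enumerate}
\item In a generic zero-sum game, an equilibrium with rank profile $r$ has algebraic degree
\[
\sum_{d}\ \prod_{i=1}^N\delta(d_i,n_i,r_i).
\]
Here $d$ runs over the degree sequences of multigraphs supported on $G$, and the $\delta(d_i,n_i,r_i)$ are the polar degrees of the variety of $n_i\times n_i$ matrices of rank $r_i$ (Theorem~\ref{th:degree}).
\item The profile $r$ occurs on an open set of zero-sum games if and only if one of these degree sequences satisfies
\[
r_i^2-1\ \le\ d_i\ \le\ n_i^2-(n_i-r_i)^2-1\qquad\text{for all } i.
\]
This is equivalent to an explicit system of inequalities in $r$ (Theorem~\ref{th:ranks}).
\item If $G$ is connected and the upper bounds can be met strictly, then the Galois group of the equilibrium is the full symmetric group (Theorem~\ref{th:galois}).
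\end{enumerate}
We prove all three results for general-sum games as well, where half-integral edge multiplicities have to be admitted. For instance, a pure equilibrium of three qubits on a triangle has degree $88$ in the zero-sum case and degree $120$ in general.

The main step is Theorem~\ref{th:transfer}, which reduces the count to linear strategy spaces for any linear class of games that is invariant under affine changes of coordinates. Its proof adapts the method of Fulton, Kleiman and MacPherson for contact problems \cite{FKM}. That method needs general projective transformations, whereas a network game admits only affine ones. The symmetries of determinantal varieties make up the difference.

\section{Preliminaries}

Throughout, $G=([N],E)$ is a simple graph without isolated nodes, and $n_i\ge2$. We write $N(i)$ for the set of neighbors of $i$. \emph{Generic} means outside a proper algebraic subset of the space under consideration.

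\subsection{Linear algebra}
On $\C^{n\times n}$ we use the bilinear form $\langle X,Y\rangle=\tr(XY)$. We regard the Hermitian matrices as the real points of this space, with the real and imaginary parts of their entries as coordinates. Let $\A_i$ and $T_i$ be the sets of complex $n_i\times n_i$ matrices of trace one and of trace zero. Both have dimension $D_i=n_i^2-1$, and the form is nondegenerate on $T_i$. Put $\A=\prod_i\A_i$ and $T=\bigoplus_iT_i$.

For a \emph{rank profile} $r$, where $1\le r_i\le n_i$, let
\[
Z_i=\{X_i\in\A_i:\rk X_i=r_i\},\qquad Z_r=\prod_iZ_i,
\]
and define
\[
g_i=r_i^2-1,\qquad f_i=n_i^2-(n_i-r_i)^2-1 .
\]
We have $g_i\le f_i$, with equality exactly if $r_i=n_i$. The tangent space at $X_i$ to the manifold of matrices of rank $r_i$ consists of the matrices $UX_i+X_iV$. It contains $X_i$, so it is transversal to $\A_i$. Hence $Z_i$ is smooth of dimension $f_i$, and
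\begin{equation}\label{eq:normal}
(T_{X_i}Z_i)^\perp=\C I+\{S: SX_i=X_iS=0\}\subseteq\C^{n_i\times n_i}.
\end{equation}
We identify $\A_i$ with the chart $\tr\neq0$ of $\PP^{D_i}=\PP(\C^{n_i\times n_i})$. Then $Z_i$ is an open subset of a projective determinantal variety, and so it is irreducible.

\subsection{Polar degrees}
Let $\Fl\subset\PP^D\times(\PP^D)^\vee$ be the variety of incident pairs of a point and a hyperplane. It has dimension $2D-1$. As it is a projective bundle over $\PP^D$, its cohomology ring is generated by the two hyperplane classes $\eta$ and $\check\eta$.

Let $W\subset\PP^D$ be smooth, irreducible and locally closed, with $\dim W<D$. The pairs $(x,\Pi)$ with $x\in W$ and $\Pi$ tangent to $W$ at $x$ form a variety $\Con^\circ(W)\subset\Fl$ of dimension $D-1$. Its closure is the \emph{conormal variety} $\Con(W)$. The \emph{polar degrees} of $W$ are
\[
\delta_d(W)=\int_{\Con(W)}\eta^d\,\check\eta^{\,D-1-d},\qquad 0\le d\le D-1 .
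\]
For a linear subspace we have $\Con(\PP^d)=\PP^d\times\PP^{D-1-d}$. Pairing with the monomials in $\eta$ and $\check\eta$ therefore gives the identity
\begin{equation}\label{eq:conormal}
[\Con(W)]=\sum_{d=0}^{D-1}\delta_d(W)\,[\Con(\PP^d)]
\end{equation}
in the homology of $\Fl$, see \cite{FKM}. The first nonzero polar degree is the degree of the dual variety $W^\vee$, at $d=D-1-\dim W^\vee$. The last one is the degree of $W$, at $d=\dim W$. The sequence is log-concave without internal zeros \cite[Theorem 21]{Huh}.

For $r<n$, let $\delta(d,n,r)$ be the polar degrees of the $n\times n$ matrices of rank $r$, extended by zero to all $d\in\Z$. Formulas for them are given in \cite{MMMSV}. Let $\delta(d,n,n)$ be $1$ for $d=n^2-1$ and $0$ otherwise. The matrices of rank at most $r$ and of rank at most $n-r$ form dual varieties, and neither is linear. Consequently,
\begin{equation}\label{eq:range}
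\delta(d,n_i,r_i)>0\iff g_i\le d\le f_i,
\end{equation}
and for $r_i<n_i$ the positive values are at least $2$. For a qubit, $\delta(d,2,1)=2$ for $d=0,1,2$.

We use Kleiman's transversality theorem \cite{Kle} in the following form.

\begin{proposition}\label{pr:kleiman}
Let a connected complex algebraic group $K$ act transitively on a projective variety $M$. Let $C\subseteq M$ be a subvariety, and let $\gamma:Y\to M$ be a morphism from a projective variety of pure dimension $\dim M-\dim C$. Fix dense open subsets $Y^\circ\subseteq Y$ and $C^\circ\subseteq C$. For generic $k\in K$, the set $Y^\circ\cap\gamma^{-1}(kC^\circ)$ has exactly $\gamma_*[Y]\cdot[C]$ points.
\end{proposition}

\subsection{Degree sequences}
A \emph{multigraph on $G$} is a vector $m\in\Z_{\ge0}^E$ of edge multiplicities. Its degree at $i$ is $\sum_{j\in N(i)}m_{ij}$. Define
\begin{align*}
\cD_\zs&=\{d\in\Z^N: d\text{ is the degree sequence of a multigraph on }G\},\\
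\cD_\all&=\{d\in\Z^N: 2d\in\cD_\zs\}.
\end{align*}
For a vector $a$ and $U\subseteq[N]$, we write $a(U)=\sum_{i\in U}a_i$. We need Lov\'asz's factor theorem \cite{Lov}.

\begin{proposition}\label{pr:lovasz}
Let $0\le a\le b$ be integer vectors. A multigraph $M$ has a spanning subgraph with degrees between $a$ and $b$ if and only if
\[
a(W)-\sum_{i\in W}\deg_{M-U}(i)+o(U,W)\le b(U)
\]
for all disjoint node sets $U,W$. Here $o(U,W)$ counts the components $C$ of $M-U-W$ such that $a=b$ on $C$, and $b(C)$ plus the number of edges between $C$ and $W$ is odd.
\end{proposition}

\section{The Model}

\subsection{Semidefinite network games}
We follow \cite{ITTV}. Player $i$ chooses a density matrix, that is, a positive semidefinite Hermitian matrix $X_i\in\A_i$. She receives
\[
p_i(X)=\sum_{j\in N(i)}\langle R_{ij},X_i\otimes X_j\rangle=\langle X_i,\Phi_i(X)\rangle,
\]
where the $R_{ij}$ are Hermitian and $\Phi_i$ is linear in the strategies of her neighbors. A profile is a \emph{Nash equilibrium} if no player gains by deviating. The game is \emph{zero-sum} if $\sum_ip_i(X)=0$ for all profiles. It is \emph{rational} if the $R_{ij}$ have entries in $\Q(\sqrt{-1})$. Let $\cG_\all$ be the real vector space of all games with given $G$ and $n_i$, and let $\cG_\zs$ be the subspace of zero-sum games. The symbol $\star$ stands for either $\zs$ or $\all$.

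A \emph{field} is a polynomial map $F=(F_1,\dots,F_N):\A\to T$. In the \emph{payoff field} of a game, $F_i(X)$ is the traceless part of $\Phi_i(X)$. Let $\cF_\all$ be the complex vector space of affine fields whose linear part $A=(A_{ij})$ has $A_{ij}=0$ unless $ij\in E$. Let $\cF_\zs$ be the subspace on which $A$ is skew-symmetric with respect to $\langle\cdot,\cdot\rangle$.

\begin{lemma}\label{le:fields}
Taking the payoff field is a linear map, defined over $\Q$, from $\cG_\star$ onto the real points of $\cF_\star$.
\end{lemma}

\begin{proof}
Write $X_i=I/n_i+x_i$. The payoff of $i$ on the edge $ij$ is an arbitrary real biaffine function of $(x_i,x_j)$, and its bilinear part is $\langle x_i,A_{ij}x_j\rangle$. In a zero-sum game, the part of $\sum_kp_k$ that is bilinear in $(x_i,x_j)$ vanishes, so $A$ is skew. Conversely, a real field $Ax+b$ arises from the edge payoffs
\[
\langle x_i,A_{ij}x_j\rangle+\frac{\langle x_i,b_i\rangle}{|N(i)|}-\frac{\langle x_j,b_j\rangle}{|N(j)|},
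\]
and these sum to zero if $A$ is skew.
\end{proof}

\subsection{Critical points}
Let $Z\subseteq\A$ be smooth, irreducible and locally closed. A point $X\in Z$ is a \emph{critical point} of $F$ on $Z$ if $\langle F(X),v\rangle=0$ for all $v\in T_XZ$. Define the slack matrices
\[
S_i=\langle X_i,F_i(X)\rangle I-F_i(X).
\]
By \eqref{eq:normal}, a point $X\in Z_r$ is critical if and only if $S_iX_i=X_iS_i=0$ for all $i$. A density matrix $X_i$ is a best response exactly if its range lies in the top eigenspace of $F_i(X)$. Thus, for a profile $X\in Z_r$ of density matrices,
\begin{equation}\label{eq:nash}
X\text{ is a Nash equilibrium}\iff X\text{ is critical and all }S_i\succeq0 .
\end{equation}

\section{The algebraic degree of Nash equilibria}

We call a finite-dimensional complex vector space $\cF$ of fields \emph{admissible} if it contains the constant fields and is stable under the pullbacks
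\[
F\mapsto h^*F=(dh)^\top(F\circ h),
\]
where $h=(h_1,\dots,h_N)$ and $h_i$ is an affine automorphism of $\A_i$. Pullback acts on the linear part by a block diagonal congruence. Hence $\cF_\zs$ and $\cF_\all$ are admissible.

For admissible $\cF$ and $Z$ as above, let $\cF_X\subseteq\cF$ be the space of fields for which $X$ is critical on $Z$. Consider
\[
\cI=\{(F,X):X\in Z,\ F\in\cF_X\},\qquad \pi:\cI\to\cF,\quad (F,X)\mapsto F.
\]

\begin{lemma}\label{le:incidence}
The variety $\cI$ is smooth and irreducible of dimension $\dim\cF$. Over a dense Zariski open subset of $\cF$, the map $\pi$ is an unramified covering of some finite degree $c(Z)\ge0$, with transitive monodromy group. A proper closed subset of $\cI$ does not meet the generic fiber. Moreover, $c(hZ)=c(Z)$ for all $h$ as above.
\end{lemma}

\begin{proof}
Since $\cF$ contains the constants, each $\cF_X$ has codimension $\dim Z$. So $\cI$ is a vector bundle over $Z$ of total dimension $\dim\cF$. This gives all assertions but the last. The last one holds because $h$ maps the critical points of $h^*F$ on $Z$ bijectively to those of $F$ on $hZ$.
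\end{proof}

In particular, if $Z$ is a product of affine subspaces of dimensions $d_i$, then $c(Z)$ depends only on $d$. We denote it by $c(d)$.

\subsection{Linear strategy spaces}
The linear case rests on classical facts about generic matrices \cite{Tut}. For the complete graph it is Bailey's theorem \cite{Bai}.

\begin{lemma}\label{le:linear}
Let $\cF=\cF_\star$, and let $\rho_i\subseteq T_i$ be subspaces of dimensions $d_i$. For generic $F\in\cF$, the form $\langle v,Aw\rangle$ is nondegenerate on $\bigoplus_i\rho_i$ if and only if $d\in\cD_\star$. In this case $c(d)=1$, and otherwise $c(d)=0$.
\end{lemma}

\begin{proof}
Let $G[d]$ arise from $G$ by replacing each node $i$ with $d_i$ nonadjacent copies. The matrix $A'$ of the restricted form is a generic matrix, or a generic skew matrix, supported on the edges of $G[d]$.

In the skew case, the expansion of the Pfaffian shows that $A'$ is invertible exactly if $G[d]$ has a perfect matching. Perfect matchings project to multigraphs on $G$ with degrees $d$, and every such multigraph lifts to a perfect matching.

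In the general case, $A'$ is invertible exactly if some permutation sends each node of $G[d]$ to a neighbor. This means that there is a directed multigraph on $G$ with in-degrees and out-degrees $d$. Since a multigraph with even degrees has an Eulerian orientation, this is equivalent to $2d\in\cD_\zs$.

On a product of affine subspaces with directions $\rho_i$, the critical equations read $A'x+b'=0$ with $b'$ generic. They have one solution if $A'$ is invertible and none otherwise.
\end{proof}

\subsection{From linear spaces to rank constraints}

\begin{theorem}\label{th:transfer}
For every admissible space $\cF$ and every rank profile $r$,
\[
c(Z_r)=\sum_{0\le d_i\le D_i}c(d)\prod_{i=1}^N\delta(d_i,n_i,r_i).
\]
\end{theorem}

\begin{proof}
Let $\Lambda=\{i:r_i<n_i\}$. For $i\notin\Lambda$, the set $Z_i$ is dense and open in $\A_i$. By Lemma~\ref{le:incidence} we may replace it with $\A_i$. This settles the case $\Lambda=\emptyset$.

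Otherwise, we consider finitely many tuples $W=(W_i)_{i\in\Lambda}$ with $W_i\subset\PP^{D_i}$. In one of them, $W_i$ is the set of matrices of rank $r_i$. In the others, the $W_i$ are proper linear subspaces that meet $\A_i$, with one tuple for each choice of dimensions. Put
\[
Z(W)=\prod_{i\in\Lambda}(W_i\cap\A_i)\times\prod_{i\notin\Lambda}\A_i,
\qquad K=\prod_{i\in\Lambda}\mathrm{GL}(\C^{n_i\times n_i}).
\]
We show that $c(Z(W))$ is a multilinear function of the classes $[\Con(W_i)]$.

\emph{Step 1: $c(Z(kW))=c(Z(W))$ for generic $k\in K$.} For linear subspaces this is clear. For the rank varieties, write $\tr(k_i(X))=\tr(C_iX)$. The matrix $C_i$ is invertible for generic $k_i$. The linear map $h_i(X)=k_i(C_i^{-1}X)$ preserves the trace, so it restricts to an affine automorphism of $\A_i$. Multiplication by $C_i^{-1}$ preserves the rank, so $h_iW_i=k_iW_i$. Now apply Lemma~\ref{le:incidence}.

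\emph{Step 2: fixing the field.} Call a pair $(F,k)$ \emph{good} if, for each of our tuples $W$, the field $F$ has exactly $c(Z(W))$ critical points on $Z(kW)$, and all of them satisfy $F_i(X)\ne0$ for all $i\in\Lambda$. The good pairs form a constructible subset of $\cF\times K$. Since $W_i$ has positive codimension, the equation $F_i(X)=0$ defines a proper closed subset of the incidence variety of $Z(kW)$. By Step 1 and Lemma~\ref{le:incidence}, for generic $k$ the pair $(F,k)$ is good for generic $F$. So the good pairs contain a dense open subset of $\cF\times K$. We can thus fix a generic $F$ such that $(F,k)$ is good for generic $k$.

\emph{Step 3: an intersection number.} Let
\[
Y^\circ=\{X\in\A: F_i(X)=0\text{ for }i\notin\Lambda,\ F_i(X)\neq0\text{ for }i\in\Lambda\}.
\]
As $F$ is generic and $\cF$ contains the constants, $Y^\circ$ is empty or has pure dimension $\sum_{i\in\Lambda}D_i$. For $X\in Y^\circ$ and $i\in\Lambda$, let $\Pi_i(X)\subset\PP^{D_i}$ be the closure of the affine hyperplane through $X_i$ that is orthogonal to $F_i(X)$. With $\Fl_i$ the flag variety of $\PP^{D_i}$, define
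\[
\gamma:Y^\circ\to\prod_{i\in\Lambda}\Fl_i,\qquad X\mapsto\big(X_i,\Pi_i(X)\big)_{i\in\Lambda}.
\]
Taking the closure of its graph, we extend $\gamma$ to a projective variety $Y$ in which $Y^\circ$ is dense. For a good pair $(F,k)$, the critical points on $Z(kW)$ are precisely the points of $Y^\circ$ that are mapped into $\prod_ik_i\Con^\circ(W_i)$. The group $K$ acts transitively on $\prod_i\Fl_i$, and the dimensions are complementary, because $D_i+(D_i-1)=\dim\Fl_i$. Proposition~\ref{pr:kleiman} yields
\[
c(Z(W))=\gamma_*[Y]\cdot\Big[\prod_{i\in\Lambda}\Con(W_i)\Big].
\]

The class $\gamma_*[Y]$ is the same for all our tuples. We apply this formula to the rank varieties, expand each factor by \eqref{eq:conormal}, and apply the formula again to the linear tuples. This gives the claim.
\end{proof}

Define
\begin{equation}\label{eq:Delta}
\Delta_\star(r)=\sum_{d\in\cD_\star}\ \prod_{i=1}^N\delta(d_i,n_i,r_i).
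\end{equation}
Let $\mathrm{Gal}_\star(r)$ be the monodromy group of $\pi$ for $\cF=\cF_\star$ and $Z=Z_r$. It equals the Galois group of the critical equations over the field of complex rational functions in the payoffs \cite{Har}.

\begin{theorem}\label{th:degree}
A generic game in $\cG_\star$ has exactly $\Delta_\star(r)$ complex critical points with rank profile $r$, and $\mathrm{Gal}_\star(r)$ permutes them transitively. Moreover, there is a set of rational games, dense in $\cG_\star$, for which the coordinates of every Nash equilibrium generate a number field of degree exactly $\Delta_\star(r)$, where $r$ is the rank profile of the equilibrium.
\end{theorem}

\begin{proof}
The first statement combines Theorem~\ref{th:transfer} with Lemmas~\ref{le:fields}, \ref{le:incidence} and~\ref{le:linear}. The finitely many coverings $\pi$ are defined over $\Q$. By Hilbert's irreducibility theorem, there is a Hilbert set of generic rational games for which the absolute Galois group of $\Q$ acts on each fiber through a group containing $\mathrm{Gal}_\star(r)$. Hilbert sets are dense in the Euclidean topology, see \cite[Chapter 9]{Lan}. For these games, an equilibrium has exactly $\Delta_\star(r)$ conjugates, by \eqref{eq:nash} and transitivity.
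\end{proof}

\begin{example}\label{ex:qubits}
On the complete graph, $\cD_\all$ consists of the nonnegative integer vectors in which no entry exceeds the sum of the others. For $\cD_\zs$, the total sum must also be even. If all players are qubits, a pure equilibrium of a zero-sum game therefore has degree
\[
2^N\Big(\frac{3^N+1}{2}-N\Big)=12,\ 88,\ 592,\ \dots\qquad(N=2,3,4,\dots).
\]
For $N=3$, the degrees of all rank profiles are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$r$ & $(1,1,1)$ & $(2,1,1)$ & $(2,2,1)$ & $(2,2,2)$\\ \hline
$\Delta_\zs(r)$ & 88 & 8 & 4 & 0\\ \hline
$\Delta_\all(r)$ & 120 & 12 & 6 & 1\\ \hline
\end{tabular}
\end{center}
\end{example}

\begin{remark}
Suppose that the payoff of each player is an arbitrary multilinear function of her own and her neighbors' strategies. The payoff fields again span an admissible space. Here $c(d)$ is the coefficient of $z^d$ in $\prod_i(\sum_{j\in N(i)}z_j)^{d_i}$, see \cite{MM,Dat,HWW}. Theorem~\ref{th:transfer} thus also gives the algebraic degree for multilinear $N$-player semidefinite games.
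\end{remark}

\section{Recognizing the ranks of Nash equilibria}

We call $r$ \emph{robust} for $\cG_\star$ if all games in some nonempty open subset of $\cG_\star$ have a Nash equilibrium with rank profile $r$. For $U\subseteq[N]$, let $\iso(U)$ be the set of isolated nodes of $G-U$. Let $\odd_\zs(U)$ be the number of components of $G-U$ with at least two nodes in which all players have full rank and an odd number of the $n_i$ are even. Put $\odd_\all(U)=0$.

\begin{theorem}\label{th:ranks}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The profile $r$ is robust for $\cG_\star$.
\item[(b)] Some $d\in\cD_\star$ satisfies $g\le d\le f$.
\item[(c)] For all $U\subseteq[N]$,
\[
\sum_{i\in\iso(U)}(r_i^2-1)+\odd_\star(U)\ \le\ \sum_{j\in U}\big(n_j^2-(n_j-r_j)^2-1\big).
\]
\end{enumerate}
In a generic game of $\cG_\star$, every equilibrium has a robust rank profile and satisfies $\rk X_i+\rk S_i=n_i$ for all $i$. A generic zero-sum game has exactly one equilibrium.
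\end{theorem}

\begin{proof}
By \eqref{eq:range}, condition (b) says that $\Delta_\star(r)>0$. If it fails, a generic game has no critical point on $Z_r$, and so (a) fails.

Suppose that (b) holds. Let $O$ be the set of real points of $\cI$ at which $X_i+S_i$ is positive definite for all $i$. Since $S_iX_i=X_iS_i=0$, both $X_i$ and $S_i$ are then positive semidefinite. By \eqref{eq:nash}, the points of $O$ are equilibria. The set $O$ is open in the real locus of $\cI$. It is nonempty: take any profile of density matrices in $Z_r$, and a constant field for which $S_i$ is the projector onto $\ker X_i$. Since $\cI$ is smooth and irreducible, $O$ is Zariski dense in $\cI$. As $\Delta_\star(r)>0$, it contains a point at which $d\pi$ is invertible. So $\pi(O)$ contains an open set of real fields, and Lemma~\ref{le:fields} gives (a).

Next we show that (b) and (c) are equivalent. Let $M$ arise from $G$ by repeating each edge a very large number of times. For $\star=\zs$, condition (b) asks for a subgraph of $M$ with degrees between $g$ and $f$. The inequality of Proposition~\ref{pr:lovasz} holds trivially unless $W\subseteq\iso(U)$. In that case the degree sum vanishes, and no edge joins $W$ to a component of $M-U-W$. A node $i\in\iso(U)$ contributes $g_i$ to the left side if $i\in W$, and at most $\min(1,g_i)$ otherwise. So the strongest inequality has $W=\iso(U)$, and it is the one in (c).

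For $\star=\all$, the same argument with the bounds $2g$ and $2f$ shows that (c) holds exactly if some multigraph $m$ on $G$ has degrees between $2g$ and $2f$. This follows from (b). Conversely, given $m$, send $m_{ij}/2$ units of flow in both directions along each edge. This is a circulation whose throughput at node $i$ lies in $[g_i,f_i]$. By the integrality theorem for network flows, there is an integral circulation within the same bounds. Its throughput vector lies in $\cD_\all$, which gives (b).

Finally, the equation $\prod_i\det(X_i+S_i)=0$ defines a closed subset of $\cI$ that misses $O$. By Lemma~\ref{le:incidence}, it contains no critical point of a generic game. This gives $\rk X_i+\rk S_i=n_i$. The equilibria of a zero-sum game form a nonempty convex set \cite[Section 4]{ITTV}. For a generic zero-sum game this set is finite, so it is a point.
\end{proof}

Condition (b) is a matching problem with degree bounds, so robustness can be decided in polynomial time \cite{Sch}.

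\begin{example}
Consider a star whose leaves are qubits and whose center plays a pure state in dimension $n$. The profile in which exactly $k$ of the leaves have rank two is robust if and only if $3k\le2n-2$.

Now let all players be qubits, on any graph with an odd number of nodes. For $U=\emptyset$, condition (c) shows that the profile $(2,\dots,2)$ is not robust for zero-sum games. On an odd cycle, it is robust for general-sum games.
\end{example}

\begin{remark}
Theorems~\ref{th:degree} and~\ref{th:ranks} carry over to the real symmetric density matrices of \cite{ITT}. In Step 1 of Theorem~\ref{th:transfer}, write $C_i=M_iM_i^\top$ and replace $C_i^{-1}X$ with $M_i^{-\top}XM_i^{-1}$. The polar degrees are then the algebraic degrees of semidefinite programming from \cite{NRS}, and
\[
g_i=\tbinom{r_i+1}{2}-1,\qquad f_i=\tbinom{n_i+1}{2}-\tbinom{n_i-r_i+1}{2}-1 .
\]
Condition (c) reads $g(\iso(U))+\odd_\star(U)\le f(U)$, where a full rank component $C$ is odd if $f(C)$ is odd. For two players with $n_1=n_2=3$, the vector $d=(2,2)$ shows that the ranks $(1,2)$ are robust. The non-degeneracy condition used for Lemke--Howson paths in \cite[Definition 3.3]{LH} forces equal ranks. It therefore fails on an open set of games.
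\end{remark}

\section{Galois groups and solvability by radicals}

\begin{theorem}\label{th:galois}
Let $G$ be connected, and suppose that some $d\in\cD_\star$ satisfies $g_i\le d_i<f_i$ for all $i$. Then $\Delta_\star(r)\ge8$, and $\mathrm{Gal}_\star(r)$ is the full symmetric group. In an equilibrium with rank profile $r$, no player's strategy is expressible by radicals in the generic payoffs.
\end{theorem}

For $r=(1,\dots,1)$, the hypothesis holds with $d=0$. Following the strategy of Harris \cite{Har}, we show that the group is doubly transitive and contains a transposition. We assume the hypothesis throughout this section, and we write $\cF=\cF_\star$ and $Z=Z_r$. Note that $r_i<n_i$ for all $i$.

\subsection{Local computations}
For $v\in T_XZ$, define $\eps_{X,v}\in\cF^*$ by $\eps_{X,v}(F)=\langle F(X),v\rangle$. These functionals form the annihilator of $\cF_X$. Let also $v'\in T_{X'}Z$, and put $u=X'-X$. Evaluate $\eps_{X',v'}-\eps_{X,v}$ on the constant fields, and on the fields $Y\mapsto A(Y-X)$ with $A$ skew and supported on one edge. The resulting values are the coordinates of
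\begin{equation}\label{eq:separate}
v'-v\qquad\text{and}\qquad v_i'\otimes u_j-u_i\otimes v_j'\quad(ij\in E).
\end{equation}

Let $(F,X)\in\cI$, and put $y=F(X)$ and $\tau_i=T_{X_i}Z_i$. After choosing a complement of $\tau_i$ in $T_i$, we parametrize $Z_i$ near $X_i$ as a graph $s_i\mapsto X_i+s_i+\phi_i(s_i)$ over $\tau_i$. Write $\phi_i(s_i)=\frac12q_i(s_i,s_i)+O(|s_i|^3)$ with $q_i$ symmetric and bilinear, and put $\phi=(\phi_i)$ and $q=(q_i)$. The critical equations become
\[
\omega_s(v):=\big\langle y+A(s+\phi(s)),\,v+d\phi_s(v)\big\rangle=0\qquad(v\in T_XZ).
\]
Their derivative at $s=0$ in the direction $w$ is the bilinear form
\[
J(v,w)=\langle v,Aw\rangle+\sum_iH_i(v_i,w_i),\qquad H_i=\langle y_i,q_i\rangle,
\]
which does not depend on the parametrization. The tangent space of $\cI$ consists of the pairs $(\dot F,w)$ with
\begin{equation}\label{eq:tangent}
\eps_{X,v}(\dot F)+J(v,w)=0\qquad\text{for all }v\in T_XZ.
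\end{equation}

We call $(F,X)$ a \emph{fold} if $J$ has corank one, with left kernel $\C v$ and right kernel $\C w$, and the coefficient $\kappa$ of $t^2$ in $\omega_{tw}(v)$ is nonzero. For fields $F'$ near $F$, the implicit function theorem then reduces the critical equations to a single equation
\[
\kappa t^2+\eps_{X,v}(F'-F)+O\big(|t|^3+|t||F'-F|+|F'-F|^2\big)=0 .
\]
By Weierstrass preparation, $\pi$ has the local form $(t,z)\mapsto(t^2,z)$. Its local branch locus is a smooth hypersurface with tangent space $\ker\eps_{X,v}$.

\begin{lemma}\label{le:models}
\begin{enumerate}
\item[(a)] At a generic point of $\cI$, the form $J$ is nondegenerate, and for each $i$ there is a $v\in T_XZ$ with $v_i\ne0$ such that $J(v,w)$ depends only on $w_i$.
\item[(b)] There is a fold such that all sufficiently close folds $(F,X)$, with left kernel $\C v$, have the following property. All $v_i$ are nonzero, and $(1:0)$ is the only point $(a:b)\in\PP^1$ with $\rk(aX_i+bv_i)\le r_i$ for all $i$.
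\end{enumerate}
\end{lemma}

\begin{proof}
Take $X_i=\frac1{r_i}\diag(I_{r_i},0)$. Then $\tau_i$ consists of the block matrices
\[
s_i=\begin{pmatrix}P&B\\ C&0\end{pmatrix},\qquad\tr P=0 .
\]
As a complement we take the traceless matrices $\diag(cI_{r_i},Q)$. By the Schur complement formula, the lower right block of $\phi_i(s_i)$ is $r_iCB+O(|s_i|^3)$. Let $y_i$ be the traceless part of $\lambda_i\diag(0,I_{n_i-r_i})$, with $\lambda_i\neq0$. It is orthogonal to $\tau_i$, and
\[
H_i(s_i,s_i)=2r_i\lambda_i\tr(CB).
\]
The radical of $H_i$ is given by $B=C=0$ and has dimension $g_i$. Let $e_i\in\tau_i$ be the matrix with $P=\diag(1-r_i,1,\dots,1)$ in which $B$ and $C$ have a single nonzero entry, equal to $1$, in position $(1,1)$.

Fix a spanning tree of $G$, with Laplacian matrix $L$, and signs $\sigma_i=\pm1$ that alternate along its edges. Choose $\lambda_i$ such that $H_i(e_i,e_i)=\sigma_iL_{ii}$. Since $g_i\le d_i<f_i$, there is an $H_i$-orthogonal decomposition
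\[
\tau_i=\rho_i\oplus\rho_i'\oplus\C e_i,
\]
where $\rho_i$ has dimension $d_i$ and contains the radical. Then $H_i$ is nondegenerate on $\rho_i'$. By Lemma~\ref{le:linear}, we can choose the form $\langle v,Aw\rangle$ to be nondegenerate on $\bigoplus_i\rho_i$. After multiplying it by a large scalar, $J$ is nondegenerate there too. We extend the form by zero to the other summands and to the complements. The data $y$ and $A$ define a field in $\cF_X$.

(a) For this field, $J$ is nondegenerate and $J(e_i,w)$ depends only on $w_i$. The property in (a) says that $J$ is invertible and that all diagonal blocks of $J^{-1}$ are nonzero. This condition is Zariski open on the irreducible variety $\cI$.

(b) Change $A$ only on the span of the $e_i$, by putting $\langle e_i,Ae_j\rangle=-\sigma_i$ whenever $ij$ is a tree edge. This change is skew, and it gives $J(e_i,e_j)=\sigma_iL_{ij}$. Now $J$ has corank one, with kernel vectors $w=(e_i)_i$ and $v=(\sigma_ie_i)_i$. Up to a term independent of $A$,
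\[
\kappa=\langle q(w,v),Aw\rangle+\tfrac12\langle v,Aq(w,w)\rangle .
\]
Fix a tree edge $ij$. The vector $q_i(e_i,e_i)$ is nonzero and lies in the complement of $\tau_i$. Choose linear forms $\alpha$ on $T_i$ and $\beta$ on $T_j$ with $\alpha(\tau_i)=0$, $\alpha(q_i(e_i,e_i))=1$ and $\beta(e_j)=1$. Keep $y$ fixed, and add to $\langle x,Ax'\rangle$ the skew form
\[
\theta\big(\alpha(x_i)\beta(x'_j)-\beta(x_j)\alpha(x'_i)\big).
\]
This leaves $J$ unchanged and adds $\theta(\sigma_i-\frac12\sigma_j)=\frac32\theta\sigma_i$ to $\kappa$. For suitable $\theta$ we obtain a fold.

For any $X_i\in Z_i$ and any tangent vector $v_i$, the leading principal minor of order $r_i+1$ of $aX_i+bv_i$ equals $b^2\mu_i(a,b)$, where the binary form $\mu_i$ depends continuously on $(X_i,v_i)$. At our fold, $\mu_i=-(a/r_i+\sigma_ib)^{r_i-1}$. Since $\sigma_j=-\sigma_i$, the forms $\mu_i$ and $\mu_j$ have no common zero in $\PP^1$. This persists at nearby folds, and so does the nonvanishing of the components of $v$.
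\end{proof}

\subsection{The monodromy group}

\begin{lemma}\label{le:double}
For generic $F$, any two distinct critical points $X,X'$ satisfy $X_i\ne X_i'$ for all $i$. The group $\mathrm{Gal}_\star(r)$ is doubly transitive.
\end{lemma}

\begin{proof}
Let $X(F)$ and $X'(F)$ be two sheets of $\pi$ over a small ball of generic fields. Suppose that $X_i=X_i'$ on the whole ball for some $i$. As $G$ is connected, we can choose such an $i$, a neighbor $j$, and a field $F$ in the ball with $u_j=X_j'-X_j\ne0$.

By Lemma~\ref{le:models}(a), there is a $v\in T_XZ$ with $v_i\neq0$ and $J(v,w)=\xi(w_i)$ for some linear form $\xi$ on $\tau_i$. The form $J'$ at $X'$ is nondegenerate, so there is also a $v'\in T_{X'}Z$ with $J'(v',w')=\xi(w'_i)$. The derivatives $w,w'$ of the two sheets in any direction $\dot F$ satisfy $w_i=w_i'$. By \eqref{eq:tangent}, we get $\eps_{X,v}=\eps_{X',v'}$. Now \eqref{eq:separate} gives $v=v'$ and $v_i\otimes u_j=u_i\otimes v_j=0$, a contradiction. This proves the first claim.

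Let $\Omega\subset Z\times Z$ be the irreducible open set of pairs for which all $u_i$ are nonzero. For such a pair, \eqref{eq:separate} and the connectivity of $G$ show that $\eps_{X,v}=\eps_{X',v'}$ implies $v=v'\in\C u$. Let $\Omega_1\subset\Omega$ be the closed set on which $u\in T_XZ$. Then $\cF_X\cap\cF_{X'}$ has codimension $2\dim Z$ on $\Omega\setminus\Omega_1$, and codimension at least $2\dim Z-1$ on $\Omega_1$.

No $Z_i$ is contained in one of its affine tangent spaces. So $\Omega_1$ imposes a nontrivial condition on each of the $N$ pairs $(X_i,X_i')$, and it has codimension at least $N\ge2$. The triples $(F,X,X')$ with $F\in\cF_X\cap\cF_{X'}$ and $(X,X')\in\Omega_1$ thus form a set of dimension less than $\dim\cF$. Over a dense Zariski open subset of $\cF$, the variety of ordered pairs of distinct critical points is therefore open in a vector bundle over $\Omega\setminus\Omega_1$. Hence it is irreducible, which is double transitivity.
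\end{proof}

A fold exchanges two sheets. To obtain a transposition, we must exclude that other sheets ramify over the same field, possibly at infinity or at matrices of smaller rank.

\begin{lemma}\label{le:transposition}
The group $\mathrm{Gal}_\star(r)$ contains a transposition.
\end{lemma}

\begin{proof}
By resolution of singularities, $Z$ is dense and open in a smooth projective variety $\bar Z$ on which $X\mapsto\cF_X$ extends to a morphism into the Grassmannian. So $\cI$ extends to a vector bundle $\bar\cI\subseteq\cF\times\bar Z$ over $\bar Z$, and $\bar\pi:\bar\cI\to\cF$ is proper. Let $\mathcal R\subset\bar\cI$ be the locus where $d\bar\pi$ is singular.

Let $\cB$ be the local branch hypersurface of the fold from Lemma~\ref{le:models}(b). It is Zariski dense in a component of $\bar\pi(\mathcal R)$. Choose a generic $F\in\cB$, and let $(F,X)$ be the nearby fold above it, with left kernel $\C v$. We claim that $(F,X)$ is the only point of $\mathcal R$ above $F$.

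Let $(F,\bar X)\in\mathcal R$. Generic smoothness, applied to a stratification of $\mathcal R$ by smooth varieties, shows that the image of $d\bar\pi$ at this point contains $T_F\cB=\ker\eps_{X,v}$. Being a proper subspace, the image equals this hyperplane. The image also contains the fiber $\cF_{\bar X}$, so $\eps_{X,v}$ annihilates $\cF_{\bar X}$.

Choose $X^k\in Z$ with $X^k\to\bar X$. The annihilators of the spaces $\cF_{X^k}$ converge to that of $\cF_{\bar X}$. Hence there are $v^k\in T_{X^k}Z$ with $\eps_{X^k,v^k}\to\eps_{X,v}$. With $u^k=X^k-X$, \eqref{eq:separate} gives
\[
v^k\to v,\qquad v_i^k\otimes u_j^k-u_i^k\otimes v_j^k\to0\quad(ij\in E).
\]
Choose linear forms $\ell_i$ on $T_i$ with $\ell_i(v_i)=1$, and put $t_i^k=\ell_i(u_i^k)/\ell_i(v_i^k)$. Applying $\ell_i$ to the first tensor factor gives $u_j^k-t_i^kv_j^k\to0$ for all adjacent $i,j$. Applying $\ell_j$ then gives $t_j^k-t_i^k\to0$. Since $G$ is connected, it follows that
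\[
X^k=X+t_1^kv^k+o(1).
\]
Along a subsequence, $(1:t_1^k)$ converges to a point $(a:b)\in\PP^1$. After rescaling, $X^k$ converges to $aX+bv$, so $\rk(aX_i+bv_i)\le r_i$ for all $i$. Lemma~\ref{le:models}(b) forces $b=0$. Thus $t_1^k\to0$ along the subsequence, and $\bar X=X$. This proves the claim.

The fiber of $\bar\pi$ over $F$ is compact, and it consists of one fold and otherwise of unramified points. So it is finite. Since $\bar\pi$ is proper, a small loop around $\cB$ at $F$ exchanges two sheets and fixes all others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:galois}]
A doubly transitive group that contains a transposition is the full symmetric group. If we increase $d$ by one at both ends of an edge, we obtain a second vector in $\cD_\star$ between $g$ and $f$. Each of the two vectors contributes at least $2^N\ge4$ to \eqref{eq:Delta}. So $\Delta_\star(r)\ge8$, and the group is not solvable. By Lemma~\ref{le:double}, the coordinates of a single strategy $X_i$ generate the same field as those of $X$. Hence $X_i$ is not expressible by radicals.
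\end{proof}

By the proof of Theorem~\ref{th:degree}, the same conclusions hold over $\Q$ for a dense set of rational games.

\begin{remark}
The strict inequalities in Theorem~\ref{th:galois} cannot simply be dropped. Take the path with edges $12$ and $23$, with $n=(3,5,2)$ and $r=(3,1,1)$. Only $d=(8,8,0)$ contributes to \eqref{eq:Delta}, and $\Delta_\star(r)=70\cdot2$. The equations $F_1=0$ involve only $X_2$ and have $70$ solutions. Grouping the critical points by $X_2$ shows that the Galois group is imprimitive.
\end{remark}

\section{Conclusion}

The ranks and the algebraic degrees of the equilibria of generic semidefinite network games depend on the graph only through the degree sequences that it supports. The zero-sum condition enters as the difference between integral and half-integral edge multiplicities. In particular, it changes neither the ranks nor the degrees on bipartite networks. Two questions remain open. One is to determine the Galois group for the robust profiles not covered by Theorem~\ref{th:galois}. The other is how many of the $\Delta_\all(r)$ critical points of a general-sum network game can be Nash equilibria at the same time.

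\end{document}
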